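\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ReLU}{\operatorname{ReLU}}

\title{A Short Proof of the Universal Property of Deep Narrow RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent neural network (RNN) uses the same weights at every time step.
Song, Hwang, Lee and Kang proved that deep RNNs of width $d_x+d_y+3$ or $d_x+d_y+4$, depending on the activation, nevertheless approximate every continuous past-dependent map from finite sequences in $\bR^{d_x}$ to finite sequences in $\bR^{d_y}$.
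We give a short proof of this theorem.
The target is written as a single function of a zero-padded window of the input, and a four-step identity gives the network access to every entry of that window.
The argument needs no time-dependent weights, time counter, matrix inversion, or case distinction on the activation.
It also lowers the width to $d_x+d_y+1$ for all the activations concerned.
With small additions, it gives width $d_x+d_y$ for ReLU, which is optimal for scalar outputs, and it covers $L^p$ approximation and bidirectional RNNs.
\end{abstract}

\section{Introduction}

A basic question about a neural network architecture is whether it is \emph{universal}, that is, whether its networks are dense in a given class of target functions.
Multi-layer perceptrons (MLPs) with one hidden layer are universal when their width is unrestricted \citep{Leshno}.
When the depth is unrestricted instead, a bounded width suffices, and one asks for the \emph{minimum width} \citep{Hanin,Kidger,Park}.

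\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Network & Norm & Activation & \citet{Song} & This paper\\
\midrule
RNN & uniform & ReLU & $d_x+d_y+3$ & $d_x+d_y$\\
 & & non-degenerate, $\sigma(z_0)=0$ & $d_x+d_y+3$ & $d_x+d_y+1$\\
 & & non-degenerate & $d_x+d_y+4$ & $d_x+d_y+1$\\
 & $L^p$, compact set & non-degenerate & $\max\{d_x+1,d_y\}+1$ & same\\
 & $L^p$, whole space & ReLU & $\max\{d_x+1,d_y\}$ & same$^\dagger$\\
\midrule
BRNN & uniform & non-degenerate & $d_x+d_y+3$ or $+4$ & $d_x+d_y+1$\\
\bottomrule
\end{tabular}
\caption{Widths sufficient for universality. The targets of an RNN are past-dependent. $^\dagger$An output bias is necessary when $d_y>d_x$; see Remark~\ref{rem:bias}.}
\label{tab:results}
\end{table}

For \emph{recurrent neural networks} (RNNs), the natural targets are the \emph{past-dependent} maps, whose output at time $t$ is a function of the first $t$ inputs.
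The main theorem of \citet[Section 4]{Song} says that deep RNNs approximate all such continuous maps, uniformly on compact sets, with a width that does not depend on the sequence length.
A proof must overcome two obstacles.
The hidden state is too small to hold the past inputs, and one set of weights must produce unrelated functions at different times.

The original proof meets the first obstacle by computing the coefficients of a stack of linear cells and inverting a matrix of binomial coefficients.
For the second, it introduces networks with time-dependent weights, and then simulates these weights with a time counter and deep narrow MLPs.

In this paper, we remove both constructions.
A delay by $k$ steps is a commutator of a delay by $k-1$ steps and a delay by one step, so a narrow network can read any past input.
Moreover, if the input domain is translated away from the origin, the zeros that a delay puts at the start of a sequence already reveal the time.
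Table~\ref{tab:results} lists the resulting widths.

\subsection{Summary of Contributions}
\begin{itemize}
\item We prove the main theorem of \citet{Song}, for the same networks, activations and targets, with the smaller width $d_x+d_y+1$ (Theorem~\ref{thm:main}). The only outside results used are the classical theorem for one hidden layer and the Tietze extension theorem.
\item For ReLU, we lower the width to $d_x+d_y$. This is the exact minimum when $d_y=1$ (Theorem~\ref{thm:relu}).
\item We deduce the $L^p$ bounds of \citet{Song} from the uniform bounds (Theorem~\ref{thm:lp}), and we treat bidirectional RNNs (Corollary~\ref{cor:brnn}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:related} describes earlier work and the ideas we take from it.
Section~\ref{sec:notation} and Sections~\ref{sec:ops}--\ref{sec:proof} contain the entire proof of the main theorem.
The extensions follow in Sections~\ref{sec:relu}, \ref{sec:lp} and~\ref{sec:variants}.
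Section~\ref{sec:discussion} compares the two proofs, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}
\label{sec:related}

For ReLU MLPs in the uniform norm, \citet{Hanin} placed the minimum width between $d_x+1$ and $d_x+d_y$.
\citet{Kidger} obtained width $d_x+d_y+1$ for non-degenerate activations.
Their \emph{register model} stores the input and accumulates the output of a shallow network, one hidden neuron at a time.
We use this model, together with their approximation of the identity by a rescaled activation.
\citet{Park} found the minimum width $\max\{d_x+1,d_y\}$ for ReLU in $L^p(\bR^{d_x},\bR^{d_y})$ by passing through a scalar code, an idea that we borrow in Section~\ref{sec:lp}.

The closest work is that of \citet{Song}, who brought the register model to RNNs.
Two more of their ideas remain in our proof, in cheaper forms.
They send different times to disjoint compact sets by means of a counter, whereas we let the padding do so.
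They also cancel the constant term of the activation by subtracting a neuron reserved for this purpose, whereas we subtract a neuron that is already in use.
We know of no other proof of their uniform theorem.
Among later works, \citet{Kim} sharpened the $L^p$ bound on compact domains for ReLU-like activations.
\citet{Jiao} proved approximation rates for deep RNNs, and \citet{Orvieto} proved universality of a linear recurrence followed by an MLP; in both papers, the width for general inputs grows with the sequence length.

Our other ingredients are known in other settings.
Applying a feedforward network to a window of past inputs is a standard way to approximate time-invariant systems; see \citet{Hanson}.
\citet{Hwang} used zero padding to overcome the translation equivariance of convolutional networks.
The four-step identity in Lemma~\ref{lem:ops} is the commutator relation for elementary matrices, which \citet{BenOr} used to evaluate formulas with three registers.

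\section{Terminologies and Notations}
\label{sec:notation}

The sequence length $N\ge1$ is fixed.
A sequence $s\in\bR^{d\times N}$ has columns $s[1],\dots,s[N]$, called \emph{tokens}, and rows $s_1,\dots,s_d\in\bR^N$, called \emph{registers}.
A map is \emph{token-wise} if it applies one and the same function to every token.
Scalar functions act on vectors and sequences entry by entry.
The \emph{delay} $Z:\bR^N\to\bR^N$ is the linear map
\[
Zu=(0,u[1],\dots,u[N-1]).
\]
We work in the setting of \citet{Song}.

\begin{itemize}
\item \textbf{RNN cell.} A cell of width $w$ maps $s\in\bR^{w\times N}$ to $h\in\bR^{w\times N}$, where
\[
h[t]=\sigma\bigl(Ah[t-1]+Bs[t]+\theta\bigr),\qquad h[0]=0,
\]
with $A,B\in\bR^{w\times w}$ and $\theta\in\bR^w$.

\item \textbf{Network architecture.} A \emph{deep RNN} of width $w$ is a map $\cQ\circ\cR_L\circ\dots\circ\cR_1\circ\cP$, where $L\ge2$, the $\cR_l$ are cells of width $w$, and $\cP,\cQ$ are token-wise linear maps without bias. Unused neurons can always be added, so a result for width $w$ also holds for larger widths.

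\item \textbf{Activation.} Throughout, $\sigma$ is \emph{non-degenerate}: it is continuous, it is not a polynomial, and it has a derivative $\sigma'(z_0)\neq0$ at some point $z_0$. \citet{Song} also ask that $\sigma'$ be continuous at $z_0$, which we do not need. For ReLU, we take $z_0=1$.

\item \textbf{Target class.} A map $f:\bR^{d_x\times N}\to\bR^{d_y\times N}$ is \emph{past-dependent} if there are functions $f[t]$ with $f(x)[t]=f[t](x[1],\dots,x[t])$ for $1\le t\le N$.
\end{itemize}

For $\delta>0$, put
\[
\phi_\delta(h)=\frac{h-\sigma(z_0)}{\delta\sigma'(z_0)},\qquad
\psi_\delta(z)=\phi_\delta\bigl(\sigma(z_0+\delta z)\bigr).
\]
The function $\phi_\delta$ is affine. By the definition of the derivative,
\begin{equation}
\label{eq:id}
\psi_\delta(z)\to z\quad\text{as }\delta\to0,\text{ uniformly on bounded sets.}
\end{equation}
The next definition lets us take limits once and compute exactly afterwards.

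\begin{definition}
A \emph{$w$-chain} is a finite composition of cells of width $w$ and token-wise affine maps.
A map $G:\bR^{d\times N}\to\bR^{d'\times N}$ is \emph{$w$-attainable} if, on every compact set, it is a uniform limit of $w$-chains.
\end{definition}

\begin{lemma}
\label{lem:closure}
\textup{(a)} A composition of $w$-attainable maps is $w$-attainable.

\textup{(b)} If $G:\bR^{d\times N}\to\bR^{d'\times N}$ is $w$-attainable and $d'<w$, then on every compact set, $G$ is a uniform limit of deep RNNs of width $w$.
\end{lemma}

\begin{proof}
(a) Let $G$ and $H$ be $w$-attainable, hence continuous.
Let $C$ be compact, and let $C'$ be the closed unit neighborhood of $G(C)$.
Choose chains $G_n\to G$ uniformly on $C$ and $H_n\to H$ uniformly on $C'$.
For large $n$ we have $G_n(C)\subset C'$, and $H$ is uniformly continuous on $C'$.
Hence $H_n\circ G_n\to H\circ G$ uniformly on $C$.

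(b) We may assume that $G$ is a chain.
Pad a token $y\in\bR^{d'}$ with zeros, and apply the cell with $A=0$, $B=\delta I$ and all biases equal to $z_0$.
Since $d'<w$, its output $h$ has $h_w=\sigma(z_0)$, so $\psi_\delta(y_i)=(h_i-h_w)/(\delta\sigma'(z_0))$ is linear in $h$.
Thus $\psi_\delta\circ\psi_\delta\circ G$ is a chain that has at least two cells and ends with a linear map.
Absorb the affine maps between two cells, and the bias of the initial affine map, into the parameters $B,\theta$ of the next cell.
The result is a deep RNN of width $w$, and it tends to $G$ by \eqref{eq:id}.
\end{proof}

\section{Universal Approximation in Continuous Function Space}
\label{sec:continuous}

\begin{theorem}[Universal approximation by deep RNNs]
\label{thm:main}
Let $\sigma$ be non-degenerate, and let $f:\bR^{d_x\times N}\to\bR^{d_y\times N}$ be continuous and past-dependent.
For every compact $K\subset\bR^{d_x}$ and every $\eps>0$, there is a deep RNN $\cN$ of width $d_x+d_y+1$ with
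\[
\sup_{x\in K^N}\ \max_{1\le t\le N}\bigl\|f(x)[t]-\cN(x)[t]\bigr\|<\eps.
\]
\end{theorem}

Section~\ref{sec:ops} gives the network access to past inputs, and Section~\ref{sec:window} removes the dependence of the target on time.
Section~\ref{sec:proof} combines the two.

\subsection{Two operations on registers}
\label{sec:ops}

We write $s_i\leftarrow\cdots$ for the map of $\bR^{w\times N}$ that overwrites register $i$ and leaves the other registers unchanged.

\begin{lemma}
\label{lem:ops}
The following maps are $w$-attainable:
\begin{enumerate}
\item[\textup{(a)}] $s_i\leftarrow\sigma(s_i)$;
\item[\textup{(b)}] $s_i\leftarrow s_i+cZ^ks_j$, for $i\ne j$, $c\in\bR$ and $k\ge0$, provided that $w\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the cell with $h_i=\sigma(s_i)$ and $h_m=\sigma(z_0+\delta s_m)$ for $m\ne i$.
Apply $\phi_\delta$ to the registers $m\ne i$, and let $\delta\to0$.

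(b) For $k=0$, the map is token-wise linear.
For $k=1$, choose a third index $l\notin\{i,j\}$ and take the cell
\begin{align*}
h_i[t]&=\sigma\Bigl(z_0+\delta s_i[t]+\frac{c}{\sigma'(z_0)}\bigl(h_j[t-1]-h_l[t-1]\bigr)\Bigr),\\
h_m[t]&=\sigma\bigl(z_0+\delta s_m[t]\bigr)\qquad(m\ne i).
\end{align*}
For every $t$, we have
\[
h_j[t-1]-h_l[t-1]=\delta\sigma'(z_0)\,\Bigl(Z\bigl(\psi_\delta(s_j)-\psi_\delta(s_l)\bigr)\Bigr)[t],
\]
because $\sigma(z_0)$ cancels when $t\ge2$, and both sides vanish when $t=1$.
Therefore
\[
\phi_\delta(h_i)=\psi_\delta\Bigl(s_i+cZ\bigl(\psi_\delta(s_j)-\psi_\delta(s_l)\bigr)\Bigr),
\qquad
\phi_\delta(h_m)=\psi_\delta(s_m)\quad(m\neq i).
\]
By \eqref{eq:id}, the map $s_i\leftarrow s_i+cZ(s_j-s_l)$ is attainable.
Preceding it by $s_j\leftarrow s_j+s_l$ and following it by $s_j\leftarrow s_j-s_l$ gives the case $k=1$.

For $k\ge2$, we use induction on $k$ and perform, from left to right,
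\begin{equation}
\label{eq:commutator}
s_l\leftarrow s_l+Z^{k-1}s_j,\quad
s_i\leftarrow s_i+cZs_l,\quad
s_l\leftarrow s_l-Z^{k-1}s_j,\quad
s_i\leftarrow s_i-cZs_l.
\end{equation}
Register $l$ returns to its initial value, and register $i$ gains $cZ(s_l+Z^{k-1}s_j)-cZs_l=cZ^ks_j$.
\end{proof}

\subsection{One function for all time steps}
\label{sec:window}

The \emph{window} of $x\in\bR^{d_x\times N}$ at time $t$ is
\[
W_t(x)=\bigl(x[t],x[t-1],\dots,x[1],0,\dots,0\bigr)\in(\bR^{d_x})^N.
\]
Its entries are the numbers $(Z^kx_j)[t]$ with $0\le k<N$ and $1\le j\le d_x$.
Hence, for every affine function $\ell:(\bR^{d_x})^N\to\bR$, there are real numbers $b$ and $a_{jk}$ such that
\begin{equation}
\label{eq:filter}
\bigl(\ell(W_t(x))\bigr)_{t=1}^N=b+\sum_{j=1}^{d_x}\sum_{k=0}^{N-1}a_{jk}Z^kx_j .
\end{equation}

\begin{lemma}
\label{lem:window}
Let $f$ be continuous and past-dependent, and let $K\subset\bR^{d_x}$ be compact with $0\notin K$.
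There is a continuous $F:(\bR^{d_x})^N\to\bR^{d_y}$ such that $f(x)[t]=F(W_t(x))$ for all $x\in K^N$ and all $t$.
\end{lemma}

\begin{proof}
The compact sets $W_t(K^N)=K^t\times\{0\}^{N-t}$, $1\le t\le N$, are pairwise disjoint because $0\notin K$.
So the formula $F(v_1,\dots,v_t,0,\dots,0)=f[t](v_t,\dots,v_1)$ defines a continuous function on their union.
Extend it by the Tietze theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We use the classical theorem of \citet[Theorem 1]{Leshno}, applied to each output coordinate:
\emph{if $\sigma$ is continuous and not a polynomial, then every continuous $F:\bR^n\to\bR^{d_y}$ is, on each compact set, a uniform limit of finite sums $\sum_m c_m\sigma(\ell_m(\cdot))$, with $c_m\in\bR^{d_y}$ and $\ell_m:\bR^n\to\bR$ affine.}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $w=d_x+d_y+1$.
We show that $x\mapsto(x,f(x))$ is $w$-attainable.
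The theorem then follows by discarding $x$ and applying Lemma~\ref{lem:closure}(b).

Every compact set of sequences lies in some $K^N$ with $K$ compact.
Translations are token-wise affine, so we may assume that $0\notin K$.
By Lemma~\ref{lem:window} and the classical theorem, $f$ is a uniform limit on $K^N$ of maps $g$ of the form
\[
g(x)[t]=\sum_{m=1}^M c_m\,\sigma\bigl(\ell_m(W_t(x))\bigr).
\]
It remains to show that $x\mapsto(x,g(x))$ is $w$-attainable.

Split the registers into $d_x$ input registers $x$, $d_y$ output registers $y$, and one working register $u$.
Start from $(x,y,u)=(x,0,0)$, and perform the following steps for $m=1,\dots,M$:
\[
u\leftarrow\bigl(\ell_m(W_t(x))\bigr)_{t=1}^N,\qquad
u\leftarrow\sigma(u),\qquad
y\leftarrow y+c_mu.
\]
By \eqref{eq:filter}, the first step is the token-wise affine map $u\leftarrow b$, followed by the maps $u\leftarrow u+a_{jk}Z^kx_j$ of Lemma~\ref{lem:ops}(b).
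The second step is Lemma~\ref{lem:ops}(a), and the third is token-wise linear.
At the end, the input and output registers hold $(x,g(x))$.
This map is attainable by Lemma~\ref{lem:closure}(a).
\end{proof}

\subsection{One neuron fewer for ReLU}
\label{sec:relu}

For ReLU, we can dispense with the working register.
In place of the classical theorem, we use Proposition~3 of \citet{Hanin}:
\emph{every continuous real function on a compact subset of $\bR^n$ is a uniform limit of max-min strings.}
A max-min string is obtained from an affine function by finitely many steps $g\mapsto\max(g,\ell)$ or $g\mapsto\min(g,\ell)$, each with its own affine function $\ell$.

\begin{theorem}
\label{thm:relu}
For $\sigma=\ReLU$, Theorem~\ref{thm:main} holds with width $d_x+d_y$ and fails with width $d_x$.
In particular, when $d_y=1$, the minimum width is $d_x+1$ for every $N$.
\end{theorem}

\begin{proof}
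Let $w=d_x+d_y$, translate $K$ into $(0,\infty)^{d_x}$, and take $F$ from Lemma~\ref{lem:window}.
Approximate each coordinate of $F$ on $\bigcup_tW_t(K^N)$ by a max-min string.
We build these strings in the $d_y$ output registers, starting from zero and using
\[
\max(g,\ell)=\ell+\ReLU(g-\ell),\qquad \min(g,\ell)=\ell-\ReLU(\ell-g).
\]
By Lemmas~\ref{lem:closure} and~\ref{lem:ops}(a), it suffices that we can repeatedly add sequences of the form \eqref{eq:filter} to an output register.
For $w\ge3$, Lemma~\ref{lem:ops}(b) does this.

For $w=2$, we must add $q(Z)x$, where $q$ is a polynomial and $x$ is the single input register.
Let $S=(I-Z)^{-1}$ be the running sum.
The neuron $h_1[t]=\ReLU(h_1[t-1]+s_1[t])$ applies $S$ to a positive register, and the other register is carried along as in Lemma~\ref{lem:ops}(a).
Suppose that the first register holds $S^nx$; initially $n=0$.
By the Cayley--Hamilton theorem, $S^{-1}$ is a polynomial in $S$, and hence so is $q(Z)S^{-n}=q(I-S^{-1})S^{-n}$.
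Thus $q(Z)x=\sum_{k=0}^r\lambda_kS^{n+k}x$ for some real numbers $\lambda_k$.
We add this sum by alternately adding a multiple of the first register to the second and applying $S$ to the first.
The first register then holds $S^{n+r}x$, so the procedure can be repeated.

Finally, the first output token of an RNN is computed from $x[1]$ by an MLP of the same width.
ReLU MLPs of width $d_x$ are not dense in $C([0,1]^{d_x},\bR^{d_y})$ \citep[Theorem 1]{Hanin}.
\end{proof}

\begin{remark}
\label{rem:graph}
When $N=1$, we have $Z=0$ and $S=I$, so both constructions preserve the input registers.
We may also set $A=0$ in every cell, after which the chains act token-wise on sequences of any length.
Consequently, for a continuous $\gamma:\bR\to\bR^{d-1}$, the token-wise map $z\mapsto(z,\gamma(z))$ is a locally uniform limit of token-wise $(d+1)$-chains, and of token-wise $d$-chains if $\sigma=\ReLU$.
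\end{remark}

\section{Universal Approximation in $L^p$ Space}
\label{sec:lp}

The $L^p$ bounds follow from the uniform bounds for scalar outputs, because a generic finite set of output values lies on the graph of a function of one variable.

\begin{theorem}
\label{thm:lp}
Let $1\le p<\infty$, $\eps>0$ and $w=\max\{d_x+1,d_y\}$.
Let $f$ be past-dependent, with $f[t]\in L^p(\bR^{d_x\times t},\bR^{d_y})$ for every $t$.
\begin{enumerate}
\item[\textup{(a)}] For every non-degenerate $\sigma$ and compact $K\subset\bR^{d_x}$, some deep RNN $\cN$ of width $w+1$ satisfies $\|f[t]-\cN[t]\|_{L^p(K^t)}<\eps$ for all $t$.
\item[\textup{(b)}] For $\sigma=\ReLU$, some deep RNN $\cN$ of width $w$ satisfies $\|f[t]-\cN[t]\|_{L^p(\bR^{d_x\times t})}<\eps$ for all $t$. Here $\cQ$ is allowed a bias if $d_y>d_x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Approximate every $f[t]$ in $L^p$ by a simple function.
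Let $V$ be the finite set consisting of $0$ and all the values of these functions.
After perturbing the nonzero values slightly, we may assume that the points of $V$ have distinct first coordinates.
Piecewise linear interpolation gives a Lipschitz curve $\Gamma(z)=(z,\gamma(z))$ through $V$, with $\Gamma(0)=0$.
Each simple function then equals $\Gamma$ composed with its own first coordinate.
Approximate that coordinate in $L^p$ by a continuous function $g[t]$ with compact support.
Since $\Gamma$ is Lipschitz, we may thus assume that $f=\Gamma\circ g$, where $g$ is the scalar past-dependent map with components $g[t]$.

(a) By Theorem~\ref{thm:main}, $g$ is $(d_x+2)$-attainable, and by Remark~\ref{rem:graph}, $\Gamma$ is $(d_y+1)$-attainable.
By Lemma~\ref{lem:closure}, deep RNNs of width $w+1$ approximate $\Gamma\circ g$ uniformly on $K^N$, and hence in $L^p$.

(b) Choose $K=[-R,R]^{d_x}$ so that each $g[t]$ is supported in the interior of $K^t$, and let $0<\eta\le1$.
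The entrywise maps
\[
\pi(z)=R-\ReLU\bigl(2R-\ReLU(z+R)\bigr),\qquad
\tau(z)=\ReLU(z-\eta)-\ReLU(-z-\eta)
\]
are $w$-chains on $d_x$ registers and on one register, respectively.
The map $\pi$ fixes $K$ and sends its complement to its boundary, so $g\circ\pi=g$.
Theorem~\ref{thm:relu} gives a $w$-chain $\tilde g$ with $|\tilde g-g|\le\eta$ on $K^N$.
Then $\hat g=\tau\circ\tilde g\circ\pi$ satisfies $|\hat g-g|\le2\eta$ everywhere, and $\hat g[t]=0$ outside $K^t$.

Remark~\ref{rem:graph} gives a token-wise $w$-chain $\tilde\Gamma$ within $\eta$ of $\Gamma$ on $\{|z|\le\sup|g|+2\}$.
The chain $\cN=\tilde\Gamma\circ\hat g-\tilde\Gamma(0)$ is everywhere within $2\eta(1+\operatorname{Lip}\Gamma)$ of $f$, and both $\cN[t]$ and $f[t]$ vanish outside $K^t$.
Hence the $L^p$ error tends to zero with $\eta$.
After absorbing the affine maps, $\cN$ is a deep RNN with an output bias.
If $d_y\le d_x$, then $d_y<w$, and the proof of Lemma~\ref{lem:closure}(b) removes the bias without error, because $\cN$ is bounded and $\psi_\delta(z)=z$ for $|z|\le1/\delta$.
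\end{proof}

\begin{remark}
\label{rem:bias}
When $d_y>d_x$, the bias in (b) cannot be omitted, so the corresponding statement of \citet[Section 5]{Song} must also be read with an affine projection.
Indeed, $w=d_y$ in this case.
Without a bias, all outputs lie in $Q[0,\infty)^{d_y}$ for a square matrix $Q$, and hence in a closed half-space whose boundary contains $0$.
One of the signed unit vectors $\pm e_i$ has distance at least $d_y^{-1/2}$ from that half-space.
If $f[1]$ takes each value $\pm e_i$ on a set of measure one, the error is therefore at least $d_y^{-1/2}$.
\end{remark}

\section{Variants of RNN}
\label{sec:variants}

A cell of a \emph{bidirectional RNN} (BRNN) runs one RNN cell forward in time and another backward in time, and combines their outputs by a token-wise linear map.
In particular, a BRNN cell can act as a single RNN cell in either direction.

\begin{corollary}
\label{cor:brnn}
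For non-degenerate $\sigma$, every continuous $f:\bR^{d_x\times N}\to\bR^{d_y\times N}$ is, on each compact set, a uniform limit of deep BRNNs of width $d_x+d_y+1$.
\end{corollary}

\begin{proof}
Allow cells of both directions in a chain.
Lemma~\ref{lem:closure} then holds with BRNNs in place of RNNs.
By time reversal, Lemma~\ref{lem:ops}(b) also holds with the transpose $Z^\top$ in place of $Z$.
Use the two-sided window $(x[t-k])_{|k|<N}$, where tokens with indices outside $\{1,\dots,N\}$ are zero.
Its entries are the numbers $(Z^kx_j)[t]$ and $((Z^\top)^kx_j)[t]$.
If $0\notin K$, the positions of its zero tokens determine $t$, and its other tokens list all of $x$.
Thus Lemma~\ref{lem:window} holds for every continuous $f$, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\citet[Section 6]{Song} show that LSTM and GRU cells, with suitably fixed gates, approximate RNN cells of the same width with a non-degenerate activation.
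Their reduction and Theorem~\ref{thm:main} lower the uniform bound for these two architectures from $d_x+d_y+3$ to $d_x+d_y+1$.

\section{Discussion}
\label{sec:discussion}

Three parts of the original proof have been replaced.
The formula for the output of a stack of linear cells, and the invertibility of the resulting binomial matrix, give way to the identity \eqref{eq:commutator}.
The networks with time-dependent weights, the counter, and the simulation of those weights by deep narrow MLPs give way to Lemma~\ref{lem:window}.
The linearization of a general cell, by separate inductions on time for $\sigma(z_0)=0$ and $\sigma(z_0)\ne0$, gives way to one cell whose output has a closed form.

These changes also account for the smaller width.
No neuron is spent on recognizing the time.
The auxiliary register in Lemma~\ref{lem:ops}(b) may hold arbitrary data and is restored afterwards, so it can be borrowed from the input or the output.

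The construction makes no attempt to save depth, since the recursion \eqref{eq:commutator} roughly doubles the number of cells with each unit of delay.
As in the earlier proofs, the weights also become large as $\delta\to0$.

\section{Conclusion}
\label{sec:conclusion}

The universality of deep narrow RNNs follows from that of shallow MLPs by a zero-padded window and a commutator of delays.
For every sequence length, the resulting widths are those that \citet{Kidger} and \citet{Hanin} obtained for a single token.
For ReLU and scalar outputs, RNNs and MLPs have the same minimum width in the uniform norm.
We do not know whether this equality holds for all non-degenerate activations and all output dimensions.

\end{document}
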